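# Deterministic Adapters That Preserve an Asymptotically Optimal Share of Every Low-Rank Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) with a frozen factor $A\in\mathbb R^{r\times n}$ trains $mr$ parameters and retains, on average, a share $r/n$ of the energy of an $m\times n$ gradient. Recent work proposes equiangular tight frames to make this a worst-case guarantee, motivated by the low rank of fine-tuning gradients. However, every fixed pair of LoRA factors annihilates some rank-one gradient. We show that a different deterministic linear adapter achieves the guarantee.

Let $m\ge n$ and $\Gamma=\exp\big(C\ln^3(\varepsilon^{-1}\ln(3n/r))\big)$, where $C$ is an absolute constant. If $r\ge k^{3/2}\Gamma$ and $n/r\ge k^2\Gamma$, we construct in deterministic polynomial time an adapter with at most $mr$ parameters that retains a share $(1-\varepsilon)r/n$ of every gradient of effective rank at most $k$. No adapter of this size can guarantee more than $r/n$. For square matrices and $k=n^{o(1)}$, an asymptotically optimal share is thus reached with $n^{1+o(1)}$ parameters. The previous explicit construction with this property needs $n^{2-o(1)}$ parameters, even for rank one.

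We derive convergence rates for smooth losses whose gradients have low effective rank along the trajectory. The sharp constant also gives deterministic quantum channels with $H_{\min}(\Phi\otimes\Phi)\le(3/2+o(1))H_{\min}(\Phi)$ for the von Neumann entropy.

## 1. Introduction

LoRA (Hu et al., 2022) adapts a pre-trained matrix $W_0\in\mathbb R^{m\times n}$ by writing, up to a scaling factor,
$$W=W_0+BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times n}.$$
When $A$ is frozen, training sees the gradient only through the row space of $A$ (Hao et al., 2024). The paper *Towards Understanding the Dynamics of Low-Rank Adaptation* (2026), cited below as [Dyn], asks how to choose $A$ before the gradient is available. It scores $A$ by the smallest share of gradient energy that survives projection. It argues that an Equiangular Tight Frame (ETF) is best, with a guarantee of the form $(1-\varepsilon)r/n$.

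The evidence cited in [Dyn] is that gradients have low rank, sometimes rank one (Zhao et al., 2024). Its analysis assumes something different, namely that their rows are effectively sparse. For low-rank gradients no choice of $A$ works, since $uv^\top$ is lost entirely whenever $Av=0$. This leaves the following question.

*Can a deterministic adapter, with as many parameters as the matrix $B$, retain almost the share $r/n$ of every low-rank gradient?*

We answer it affirmatively, for $r$ as small as $n^{o(1)}$. Our contributions are as follows.

- We show that $r/n$ is the best guarantee possible with $mr$ parameters, and that fixed LoRA factors guarantee nothing (Proposition 3.3).
- We construct a deterministic adapter that guarantees $(1-\varepsilon)r/n$ for effective rank $k$, provided $r\ge k^{3/2}\Gamma$ and $n/r\ge k^2\Gamma$. Here $\Gamma=n^{o(1)}$ for fixed $\varepsilon$. This is the main result (Theorem 3.4).
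- For smooth losses whose gradients at the iterates have effective rank at most $k$, we obtain an $O(1/T)$ rate, and a linear rate under the PL condition (Theorem 3.6).
- We deduce a deterministic violation, by a constant factor, of the additivity of minimum output entropy (Theorem 3.7).

The results are asymptotic. The factor $\Gamma$ is too large for us to claim a benefit at current model sizes.

## 2. Related Works

Training in a fixed random subspace goes back to Li et al. (2018). LoRA-XS (Bałazy et al., 2024) trains one small core between two frozen factors. Our adapter is a sum of many such cores.

Random linear maps with $O(km)$ outputs nearly preserve the norms of all rank-$k$ matrices (Candès & Plan, 2011), so the difficulty lies in removing the randomness. Forbes & Shpilka (2012) give explicit maps of essentially optimal size that are injective on low-rank matrices, but their guarantee is algebraic. Foucart (2023) raises the problem of deterministic quantitative guarantees for low-rank matrices with substantially fewer than $n^2$ measurements.

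The closest result is due to Derksen & Lovitz (2025), in the language of entangled subspaces. They project $\mathrm{Sym}^d(\mathbb C^a)\otimes\mathrm{Sym}^d(\mathbb C^a)$ onto $\mathrm{Sym}^{2d}(\mathbb C^a)$, which retains a share $\binom{2d}{d}^{-1}$ of every rank-one matrix. This is asymptotically optimal for its dimension when $a\gg d^2$. In that regime the subspace has dimension $n^{2-o(1)}$, where $n=\dim\mathrm{Sym}^d(\mathbb C^a)$. Their construction of dimension $2n-1$ has an exponentially small guarantee.

Our proof builds on several known ideas.

- Alternating unbiased bases with extractors is due to Indyk (2007), and in unitary form to Fawzi et al. (2013). Our version for subspaces is related to the quantum-to-classical extractors of Berta et al. (2014).
- The hash functions are those of Trevisan (2001), with the weak designs of Raz et al. (2002). De et al. (2012) proved that they withstand quantum side information. We prove the case we need directly, using Hilbert–Schmidt estimates in the style of Renner (2005) and Fehr & Schaffner (2008).
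- Expander masks appear in deterministic matrix completion (Heiman et al., 2014; Bhojanapalli & Jain, 2014).
- Derandomizing matrix concentration by a potential function is due to Wigderson & Xiao (2008).

## 3. Our Work

Throughout, $m\ge n$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The loss is $f:\mathbb R^{m\times n}\to\mathbb R$, with $f^\star=\inf f>-\infty$.

### 3.1. Update Dynamics of Fixed Adapters

An *adapter* is a linear subspace $\mathcal S\subseteq\mathbb R^{m\times n}$ of permitted updates. It has $\dim\mathcal S$ parameters, and $P_{\mathcal S}$ denotes the orthogonal projection onto it.

**Assumption 3.1** ($L$-smoothness). The loss is differentiable, and $\|\nabla f(W)-\nabla f(V)\|\le L\|W-V\|$ for all $W,V$, where $L>0$.

Minimizing the quadratic upper bound on $f(W_t+\Delta)$ over $\Delta\in\mathcal S$ gives the following method.

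> **Algorithm 1** (Fixed-Subspace Adaptation).
> Input: $W_0$, an adapter $\mathcal S$, and a number of rounds $T$.
> For $t=0,\dots,T-1$, set $W_{t+1}=W_t-\frac1LP_{\mathcal S}\nabla f(W_t)$.

The step is determined by the derivatives with respect to the adapter's parameters and by a fixed Gram matrix. Smoothness gives
$$f(W_{t+1})\le f(W_t)-\frac1{2L}\|P_{\mathcal S}\nabla f(W_t)\|^2. \tag{1}$$
For $\mathcal S=\{BA:B\in\mathbb R^{m\times r}\}$ we have $P_{\mathcal S}G=GA^\top(AA^\top)^\dagger A$, which is the update studied in [Dyn].

### 3.2. Deterministic Adapters Guarantee Gradient Preservation

**Definition 3.2.** A matrix $G$ has *effective rank at most $k$* if $\|G\|_*\le\sqrt k\,\|G\|$. The *guaranteed share* of an adapter is
$$\Omega_k(\mathcal S)=\inf\left\{\frac{\|P_{\mathcal S}G\|^2}{\|G\|^2}:\ G\ne0,\ \|G\|_*\le\sqrt k\,\|G\|\right\}.$$

Every matrix of rank at most $k$ qualifies. Nothing is assumed about its singular vectors. We first record the elementary limits.

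**Proposition 3.3.** *Let $1\le k\le n$ be an integer.*

1. *Every adapter satisfies $\Omega_k(\mathcal S)\le\dim\mathcal S/(mn)$.*
2. *If $\dim\mathcal S<km$, then $\Omega_k(\mathcal S)=0$.*
3. *If $r<n$, then for all $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$, the space $\{B'A+BA'\}$ of first-order LoRA updates has $\Omega_1=0$.*

The proof is in Appendix A.1. Our main theorem attains the first limit up to a factor $1-\varepsilon$.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $m\ge n\ge r$ and $k$ be positive integers, let $\varepsilon\in(0,\frac12]$ be rational, and put*
$$\Gamma=\exp\Big(C\ln^3\big(\varepsilon^{-1}\ln(3n/r)\big)\Big).$$
*If $r\ge k^{3/2}\Gamma$ and $n/r\ge k^2\Gamma$, a deterministic algorithm computes a rational basis of an adapter $\mathcal S\subseteq\mathbb R^{m\times n}$ with*
$$\dim\mathcal S\le mr,\qquad \Omega_k(\mathcal S)\ge(1-\varepsilon)\frac rn. \tag{2}$$
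*Its running time is polynomial in $m$ and in the length of the input.*

For example, let $\varepsilon=1/\lceil\ln n\rceil$ and $k=n^{o(1)}$. Then $k^{3/2}m\exp(O((\log\log n)^3))$ parameters suffice. The share is optimal up to a factor $1-o(1)$, and the parameter count is optimal up to a factor $n^{o(1)}$.

The proof occupies Appendices A.2–A.5. On a square matrix the adapter consists of the updates
$$\Delta W=\sum_{y=1}^{D}\ \sum_{(a,a')\in E_y}A_{y,a}^\top\,C_{y,a,a'}\,A_{y,a'}. \tag{3}$$
The frozen factors $A_{y,a}$ are the row blocks of an orthogonal matrix $O_y$. The trainable cores $C_{y,a,a'}$ have side about $\sqrt k$, and $E_y$ is a sparse graph. There are three steps.

1. We construct a short list $O_1,\dots,O_D$ whose typical member spreads any given singular subspace over the blocks.
2. For a spread matrix, an expander mask retains almost its average share.
3. We choose the masks so that the $D$ resulting subspaces are nearly orthogonal. Their shares then add, which avoids losing a factor $D$.

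### 3.3. Convergence Analyses

**Assumption 3.5** (PL condition). There is $\mu\in(0,L]$ such that $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^\star)$ for all $W$.

**Theorem 3.6.** *Run Algorithm 1 with the adapter of Theorem 3.4. Suppose that Assumption 3.1 holds and that $\nabla f(W_t)$ has effective rank at most $k$ for each $t<T$. Then*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|^2\le\frac{2nL}{(1-\varepsilon)rT}\big(f(W_0)-f^\star\big).$$
*If Assumption 3.5 also holds, then*
$$f(W_T)-f^\star\le\Big(1-(1-\varepsilon)\frac{\mu r}{nL}\Big)^T\big(f(W_0)-f^\star\big).$$

The proof is in Appendix A.6. These rates have the form stated in [Dyn], now under a rank assumption. That assumption holds at every point for losses of the form $f(W)=\varphi(WX)$ with $X\in\mathbb R^{n\times k}$.

**Remark.** Let $f(W)=\frac\mu2(\langle G,W-W_0\rangle-1)^2$, where $G$ has rank one and unit norm. Algorithm 1 gives
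$$f(W_T)=\big(1-\mu\|P_{\mathcal S}G\|^2/L\big)^{2T}f(W_0).$$
By Proposition 3.3, the slowdown of order $n/r$ is therefore unavoidable for Algorithm 1. With a frozen LoRA factor, a suitable $G$ prevents any progress.

### 3.4. A Consequence of the Sharp Constant

For a complex matrix $X$ with $\|X\|=1$ and singular values $\sigma_i$, let $H(X)=\sum_i\sigma_i^2\ln(1/\sigma_i^2)$. A subspace $\mathcal U\subseteq\mathbb C^{n\times n}\cong\mathbb C^n\otimes\mathbb C^n$ defines a quantum channel $\Phi$ by tracing out one factor. Its minimum output entropy is
$$H_{\min}(\Phi)=\min\{H(X):X\in\mathcal U,\ \|X\|=1\}.$$
The channel $\Phi\otimes\Phi$ corresponds to the span of the Kronecker products of elements of $\mathcal U$.

**Theorem 3.7.** *For all sufficiently large $n$, a deterministic algorithm running in time $n^{O(1)}$ outputs a subspace $\mathcal U\subseteq\mathbb C^{n\times n}$ whose channel satisfies, for some $q=n^{-1+o(1)}$,*
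$$H_{\min}(\Phi)\ge(2-o(1))\,q\ln n,\qquad H_{\min}(\Phi\otimes\Phi)\le(3+o(1))\,q\ln n.$$
*In particular, $H_{\min}(\Phi\otimes\Phi)\le(3/2+o(1))H_{\min}(\Phi)<2H_{\min}(\Phi)$.*

The subspace is the complexified orthogonal complement of our adapter. The proof, in Appendix A.7, uses both the near-linear size and the sharp constant. Below a guaranteed share of $\frac34\cdot\frac rn$, that argument gives no violation.

## 4. Discussion with Related Works

For $r\ge2$, a real ETF requires $n\le r(r+1)/2$ (Lemmens & Seidel, 1973). An ETF adapter therefore has at least order $m\sqrt n$ parameters, and it still misses some rank-one gradient. Theorem 3.4 avoids both restrictions. The price is that (3) is not a single product $BA$, and its updates need not have low rank. By Proposition 3.3, leaving the form $BA$ is necessary.

Compared with Derksen & Lovitz (2025), we lower the size at which the optimal share is attained from $n^{2-o(1)}$ to $n^{1+o(1)}$, and we allow growing effective rank. Their construction has a closed form, whereas ours includes a greedy search.

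Hastings (2009) disproved additivity of minimum output entropy using random channels. Derksen & Lovitz give explicit violations for Rényi orders above one and describe the von Neumann case as open. Theorem 3.7 treats that case, although we make no priority claim relative to concurrent work on it. Its bound for the product channel is the argument of Hayden & Winter (2008). Outputs with one large eigenvalue and many small ones also drive the random examples of Belinschi et al. (2016). Our violation is a constant ratio, while the absolute gap tends to zero.

Two questions remain. We need $r\ge k^{3/2}\Gamma$, while the lower bound is $r\ge k$. Also, (2) bounds the retained energy only from below, so it does not give the two-sided restricted isometries requested by Foucart (2023).

## 5. Conclusion

Fixed LoRA factors cannot preserve every low-rank gradient. A deterministic sum of small cores can, and in the range of Theorem 3.4 its worst-case share is within a factor $1-\varepsilon$ of the best possible for its size. For effective rank $n^{o(1)}$, this takes only $m\cdot n^{o(1)}$ parameters.

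## References

[Dyn] *Towards Understanding the Dynamics of Low-Rank Adaptation*, 2026.

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms*, 3, 1992.

Bałazy, K., Banaei, M., Aberer, K., and Tabor, J. LoRA-XS: Low-rank adaptation with extremely small number of parameters. arXiv:2405.17604, 2024.

Belinschi, S., Collins, B., and Nechita, I. Almost one bit violation for the additivity of the minimum output entropy. *Comm. Math. Phys.*, 341, 2016.

Berta, M., Fawzi, O., and Wehner, S. Quantum to classical randomness extractors. *IEEE Trans. Inf. Theory*, 60, 2014.

Bhojanapalli, S. and Jain, P. Universal matrix completion. *ICML*, 2014.

Candès, E. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2011.

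De, A., Portmann, C., Vidick, T., and Renner, R. Trevisan's extractor in the presence of quantum side information. *SIAM J. Comput.*, 41, 2012.

Derksen, H. and Lovitz, B. Constructive counterexamples to the additivity of minimum output Rényi entropy of quantum channels for all $p>1$. arXiv:2510.07547, 2025.

Fawzi, O., Hayden, P., and Sen, P. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. *J. ACM*, 60, 2013.

Fehr, S. and Schaffner, C. Randomness extraction via $\delta$-biased masking in the presence of a quantum attacker. *TCC*, 2008.

Forbes, M. and Shpilka, A. On identity testing of tensors, low-rank recovery and compressed sensing. *STOC*, 2012.

Foucart, S. Linearly embedding sparse vectors from $\ell_2$ to $\ell_1$ via deterministic dimension-reducing maps. arXiv:2310.18565, 2023.

Hao, Y., Cao, Y., and Mou, L. Flora: Low-rank adapters are secretly gradient compressors. *ICML*, 2024.

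Hastings, M. Superadditivity of communication capacity using entangled inputs. *Nature Physics*, 5, 2009.

Hayden, P. and Winter, A. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. *Comm. Math. Phys.*, 284, 2008.

Heiman, E., Schechtman, G., and Shraibman, A. Deterministic algorithms for matrix completion. *Random Struct. Algorithms*, 45, 2014.

Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Indyk, P. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.

Lemmens, P. and Seidel, J. Equiangular lines. *J. Algebra*, 24, 1973.

Li, C., Farkhoor, H., Liu, R., and Yosinski, J. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

Raz, R., Reingold, O., and Vadhan, S. Extracting all the randomness and reducing the error in Trevisan's extractors. *J. Comput. Syst. Sci.*, 65, 2002.

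Renner, R. *Security of Quantum Key Distribution*. PhD thesis, ETH Zürich, 2005.

Trevisan, L. Extractors and pseudorandom generators. *J. ACM*, 48, 2001.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Wigderson, A. and Xiao, D. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 4, 2008.

Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A. Theoretical Results

Expectations over a finite list are uniform. A *contraction* is a matrix of operator norm at most one. Distances are in the Frobenius norm, and all implicit constants are absolute.

### A.1. Proof of Proposition 3.3

The matrices $e_ie_j^\top$ have rank one and form an orthonormal basis. Hence $\sum_{i,j}\|P_{\mathcal S}(e_ie_j^\top)\|^2=\dim\mathcal S$, which proves part 1.

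The matrices supported on the first $k$ columns form a space of dimension $km$. If $\dim\mathcal S<km$, this space meets $\mathcal S^\perp$ nontrivially, which proves part 2.

For part 3, choose nonzero $u,v$ with $B^\top u=0$ and $Av=0$. Then $uv^\top$ is orthogonal to every $B'A+BA'$. ∎

### A.2. Spreading a Subspace over Blocks

Cut the rows of a matrix into consecutive blocks of $b$ rows. Let $\mathcal F(b,\tau)$ be the set of matrices in which every block has squared operator norm at most $\tau$.

The nearest point of $\mathcal F(b,\tau)$ is obtained by *clipping* the singular values of each block at $\sqrt\tau$. Clipping multiplies each block on the left by a contraction, so it takes contractions to contractions.

**Lemma A.1** (One round). *Let $N'=2^{\nu'}$ with $\nu'\le\nu$, let $0<\delta\le\frac12$, and let $b\ge1$. Suppose $t=N'/b\ge(2\nu/\delta)^{12}$, and put $w=\lfloor(\log_2t)/12\rfloor$. There is an explicit list of $\exp(O(\log^2(2\nu/\delta)))$ orthogonal matrices $O$ such that, for every contraction $U\in\mathbb R^{N'\times j}$ with $j\le b$,*
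$$\mathbb E\operatorname{dist}^2\big(OU,\mathcal F(N'/2^w,2^{-w})\big)\le16\delta j.$$

*Proof.* **Step 1: making the rows short.** Take $D_0=\lceil1/\delta\rceil$ distinct elements $c\in\mathbb F_{N'}$, and define the orthogonal matrices
$$H_c(a,x)=N'^{-1/2}(-1)^{\operatorname{Tr}(ax+cx^3)}.$$
For $e\ne0$, squaring and substituting gives
$$\Big|\sum_x(-1)^{\operatorname{Tr}(ax+ex^3)}\Big|^2\le\sum_z\Big|\sum_x(-1)^{\operatorname{Tr}(x^2(ez+e^2z^4))}\Big|\le4N',$$
because $ez+e^2z^4$ has at most four roots. Thus for $c\neq c'$, the entries of $H_cH_{c'}^\top$ have absolute value at most $2/\sqrt{N'}$.

Put $\theta=2D_0/\sqrt t$. Call a row of $H_cU$ *long* if its squared norm exceeds $\theta$. For each $c$ there are at most $j/\theta$ long rows. Stack the corresponding rows of all the $H_c$ into a matrix $R$. Then $RR^\top=I+E$, where
$$\|E\|\le\frac{D_0j}{\theta}\cdot\frac2{\sqrt{N'}}=\frac j{\sqrt b}\le\sqrt j.$$
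Since $U$ is a contraction with $j$ columns, $\|RU\|^2$ is at most the sum of the $j$ largest eigenvalues of $R^\top R$. This sum is at most $j+\sqrt j\|E\|\le2j$. If $U_c$ denotes $H_cU$ with its long rows set to zero, we get
$$\mathbb E_c\|H_cU-U_c\|^2\le2\delta j. \tag{4}$$

**Step 2: the hash functions.** Put $\beta=(\delta/\nu)^2$ and $K=8^w$. The hypothesis on $t$ gives $K\theta\le4t^{-1/4}/\delta\le\beta$.

Let $h=2\lceil\log_2(\nu/\beta)\rceil$. Alon et al. (1992) construct vectors $v_z\in\mathbb F_2^{\nu'}$, indexed by $z\in\{0,1\}^h$, such that
$$|\mathbb E_z(-1)^{v_z\cdot x}|\le\beta\qquad\text{for all }x\ne0.$$

Choose sets $I_1,\dots,I_w\subseteq[h]^2$, each the graph of a function $[h]\to[h]$, with
$$\sum_{i'<i}2^{|I_i\cap I_{i'}|}\le3w\qquad\text{for every }i.$$
For a uniformly random graph $I_i$, each summand has mean $(1+1/h)^h<3$. Searching through the $h^h$ graphs therefore finds each set in turn.

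For a seed $y\in\{0,1\}^{h\times h}$, define the linear map
$$g_y:\mathbb F_2^{\nu'}\to\mathbb F_2^w,\qquad g_y(x)_i=v_{y|_{I_i}}\cdot x.$$

**Step 3: hashing the short rows.** Fix $c$. Index the rows $u_x\in\mathbb R^j$ of $U_c$ by $x\in\mathbb F_2^{\nu'}$, and put
$$\rho_x=u_xu_x^\top,\qquad\rho=\sum_x\rho_x\preceq I,\qquad\rho^y_a=\sum_{g_y(x)=a}\rho_x.$$
We claim that
$$\mathbb E_y\sum_{a\in\mathbb F_2^w}\|\rho^y_a-2^{-w}\rho\|_*\le3\delta j. \tag{5}$$

Telescoping over the output bits bounds the sum in (5) by
$$\sum_{i=1}^w\ \sum_{a\in\mathbb F_2^{i-1}}\Big\|\sum_{x:\,g_y(x)_{<i}=a}(-1)^{g_y(x)_i}\rho_x\Big\|_*. \tag{6}$$
Fix $i$ and the bits of $y$ outside $I_i$, and write $z=y|_{I_i}$. For $i'<i$, the bit $g_y(x)_{i'}$ is a function of $|I_i\cap I_{i'}|$ bits of $z$. Place two indices $x$ in the same class if all these functions agree.

There are at most $2^{3w}=K$ classes, and they do not depend on $z$. For every $z$, each class lies in one fiber of $x\mapsto g_y(x)_{<i}$. Hence the $i$-th term of (6) is at most $\sum_{\mathcal C}\|M_{\mathcal C}(z)\|_*$, where
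$$M_{\mathcal C}(z)=\sum_{x\in\mathcal C}(-1)^{v_z\cdot x}\rho_x.$$

For a class $\mathcal C$, let $\rho_{\mathcal C}=\sum_{x\in\mathcal C}\rho_x$, let $S=\rho_{\mathcal C}+I/K$, and let $\tilde\rho_x=S^{-1/4}\rho_xS^{-1/4}$. Hölder's inequality for Schatten norms gives
$$\|M_{\mathcal C}(z)\|_*^2\le(\operatorname{tr}S)\Big\|\sum_{x\in\mathcal C}(-1)^{v_z\cdot x}\tilde\rho_x\Big\|^2.$$
The matrices $\tilde\rho_x$ are positive semidefinite, so their inner products are nonnegative. Moreover,
$$\|\tilde\rho_x\|^2=(u_x^\top S^{-1/2}u_x)^2\le K\theta\|u_x\|^2,\qquad\Big\|\sum_{x\in\mathcal C}\tilde\rho_x\Big\|^2=\operatorname{tr}(\rho_{\mathcal C}^2S^{-1})\le\operatorname{tr}\rho_{\mathcal C}.$$
Expanding the square and using the bias bound yields
$$\mathbb E_z\|M_{\mathcal C}(z)\|_*^2\le(\operatorname{tr}S)(K\theta+\beta)\operatorname{tr}\rho_{\mathcal C}\le2\beta(\operatorname{tr}S)^2.$$
The traces $\operatorname{tr}S$ sum to at most $2j$ over the classes. So (6) has mean at most $2jw\sqrt{2\beta}\le3\delta j$, which proves (5).

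**Step 4: forming blocks.** The rows in the fiber over $a$ have Gram matrix $\rho^y_a$. Let $\lambda_i$ be its eigenvalues. Clipping this fiber at $2^{-w/2}$ costs a squared distance of
$$\sum_i(\sqrt{\lambda_i}-2^{-w/2})_+^2\le\operatorname{tr}(\rho^y_a-2^{-w}I)_+\le\|\rho^y_a-2^{-w}\rho\|_*,$$
where the last step uses $\rho\preceq I$.

Choose a subspace of $\ker g_y$ that has codimension exactly $w$ in $\mathbb F_2^{\nu'}$. Each of its cosets has $N'/2^w$ elements and lies in one fiber. Let $T_y$ be a permutation matrix that makes these cosets consecutive blocks. By (5),
$$\mathbb E_y\operatorname{dist}^2\big(T_yU_c,\mathcal F(N'/2^w,2^{-w})\big)\le3\delta j.$$
Take the list of the $D_02^{h^2}$ matrices $T_yH_c$. The lemma follows from (4), Minkowski's inequality, and $(\sqrt2+\sqrt3)^2<16$. ∎

**Lemma A.2** (Spreading). *Let $N=2^\nu\ge2$, let $b\le N$ be a power of two, and let $0<\eta\le\frac12$. There are $\Lambda=(2\nu/\eta)^{O(1)}$ and an explicit list $O_1,\dots,O_D$ of orthogonal matrices, with $D\le\exp(O(\log^3(2\nu/\eta)))$, such that for every $j$ and every contraction $U\in\mathbb R^{N\times j}$,*
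$$\mathbb E_y\operatorname{dist}^2\Big(O_yU,\ \mathcal F\big(b,\Lambda\max(b,j)/N\big)\Big)\le\eta j.$$

*Proof.* Put $\delta=\eta/(16\nu^2)$, $\Lambda=2(2\nu/\delta)^{12}$ and $N_0=N$. As long as $N_i/b\ge\Lambda/2$, take the list of Lemma A.1 with $N'=N_i$, and set $N_{i+1}=N_i/2^w$.

Each round multiplies $\log_2(N_i/b)$ by at most $23/24$. The number $J$ of rounds therefore satisfies $J=O(\log2\nu)$, and also $J\le\nu$. At the end, $b\le N_J<\Lambda b/2$.

In round $i$, choose a matrix from its list independently, and apply that same matrix to every block of $N_i$ rows. The $O_y$ are all the products obtained in this way, which gives the bound on $D$.

Suppose first that $j\le b$. After round $i$, clip the current matrix to $\mathcal F(N_{i+1},N_{i+1}/N)$. Before the round there are $N/N_i$ blocks, each equal to $\sqrt{N_i/N}$ times a contraction. Conditionally on the earlier rounds, Lemma A.1 bounds the expected squared clipping error by
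$$\frac N{N_i}\cdot\frac{N_i}N\cdot16\delta j=16\delta j.$$
By orthogonality and Minkowski's inequality, the total expected squared error is at most $16J^2\delta j\le\eta j$. The final matrix lies in $\mathcal F(N_J,N_J/N)\subseteq\mathcal F(b,\Lambda b/(2N))$.

If $j>b$, split the columns into at most $2j/b$ groups of size at most $b$, and apply the previous case to each group. The squared errors add, and the squared operator norm of a block is at most the sum over the groups. ∎

### A.3. Gradient Preservation by Masks

Let $b$ be the power of two with $\sqrt k\le b<2\sqrt k$. Suppose $b\le N$, put $\ell=N/b$, and take the matrices of Lemma A.2.

View an $N\times N$ matrix as an $\ell\times\ell$ array of $b\times b$ blocks. For $E\subseteq[\ell]^2$, let $Q_E$ erase the blocks outside $E$, and let $M_E$ be the $\ell\times\ell$ indicator matrix of $E$. Define the orthogonal projection
$$\Pi_{y,E}(G)=O_y^\top\,Q_E(O_yGO_y^\top)\,O_y.$$

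**Lemma A.3.** *Suppose $p>0$ and*
$$\|M_{E_y}/p-\mathbf 1\mathbf 1^\top\|_{\rm op}\le\lambda\ell\qquad\text{for all }y. \tag{7}$$
*If $\|G\|=1$ and $\|G\|_*\le\sqrt k$, then*
$$\mathbb E_y\|\Pi_{y,E_y}G\|^2\ge p\big(1-4(\nu+1)^2\eta-18\Lambda\lambda\sqrt k\big).$$

*Proof.* Write the singular value decomposition as $G=\sum_{i=0}^\nu U_i\Sigma_iV_i^\top$, where group $i$ contains the singular values with indices in $[2^i,2^{i+1})$, in decreasing order. Put $s_i=\|\Sigma_i\|_{\rm op}$. Then
$$s_i\le2^{-i/2},\qquad\sum_i2^is_i\le2\|G\|_*\le2\sqrt k.$$
Let $\tilde U_i$ and $\tilde V_i$ be the clippings of $O_yU_i$ and $O_yV_i$ to $\mathcal F(b,\Lambda\max(b,2^i)/N)$. Put
$$G_y=O_yGO_y^\top,\qquad Z_y=\sum_i\tilde U_i\Sigma_i\tilde V_i^\top.$$
The clipped matrices are contractions. Hence $\|Z_y\|_*\le\sqrt k$, and
$$\|G_y-Z_y\|\le\sum_is_i\big(\|O_yU_i-\tilde U_i\|+\|O_yV_i-\tilde V_i\|\big).$$
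Lemma A.2 and Minkowski's inequality give
$$\mathbb E_y\|G_y-Z_y\|^2\le4(\nu+1)^2\eta. \tag{8}$$

Factor $Z_y=FF'^\top$, where $F$ concatenates the matrices $\tilde U_i\Sigma_i^{1/2}$ and $F'$ concatenates the matrices $\tilde V_i\Sigma_i^{1/2}$. Every row block $F_a$ satisfies
$$\|F_a\|_{\rm op}^2\le\frac\Lambda N\sum_is_i(b+2^i)\le\frac\Lambda N(4b+2\sqrt k)\le\frac{6\Lambda}\ell,$$
and the same holds for $F'_a$. Define $\Delta_y=Q_{E_y}Z_y/p-Z_y$. Comparing blocks shows that
$$\Delta_y=\operatorname{diag}(F_a)\Big((M_{E_y}/p-\mathbf 1\mathbf 1^\top)\otimes I\Big)\operatorname{diag}(F'_a)^\top.$$
By (7), $\|\Delta_y\|_{\rm op}\le6\Lambda\lambda$. Finally, $\|Q_{E_y}(G_y-Z_y)\|^2\ge0$ implies
$$\begin{aligned}\|Q_{E_y}G_y\|^2&\ge\langle Q_{E_y}Z_y,\,2G_y-Z_y\rangle\\&=p\big(1-\|G_y-Z_y\|^2+\langle\Delta_y,2G_y-Z_y\rangle\big)\\&\ge p\big(1-\|G_y-Z_y\|^2-18\Lambda\lambda\sqrt k\big).\end{aligned}$$
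Average over $y$ and apply (8). ∎

### A.4. Making the Shares Add

**Lemma A.4.** *Let $0<p<1$, and let $C_1,\dots,C_T$ be symmetric $d\times d$ contractions with $p\sum_iC_i^2\preceq I$. A deterministic polynomial-time algorithm finds $\xi\in\{0,1\}^T$ with*
$$\Big\|\sum_i(\xi_i-p)C_i\Big\|_{\rm op}\le1+\ln(2d+2).$$

*Proof.* We use a consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $M$ and a random symmetric $X$,
$$\mathbb E\operatorname{tr}\exp(M+X)\le\operatorname{tr}\exp(M+\log\mathbb Ee^X).$$
Define the potential
$$\Psi_t=\sum_\pm\operatorname{tr}\exp\Big(\pm\sum_{i\le t}(\xi_i-p)C_i-p\sum_{i\le t}C_i^2\Big).$$
Let $\xi_t$ be Bernoulli with mean $p$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\pm(\xi_t-p)C_t}\preceq pC_t^2$. Thus $\mathbb E\Psi_t\le\Psi_{t-1}$.

At each step, evaluate both possible values of $\Psi_t$ to additive accuracy $1/T$ and choose the smaller. Then $\Psi_T\le\Psi_0+2=2d+2$. Together with $p\sum_iC_i^2\preceq I$, this gives the claim. ∎

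**Proposition A.5.** *There is an absolute constant $C_0$ such that the following holds. Let $N=2^\nu\ge2$, $k\ge1$, $0<\varepsilon\le\frac12$, and $\Gamma_0=\exp(C_0\ln^3(2\nu/\varepsilon))$. If*
$$\frac{k^{3/2}\Gamma_0}N\le q\le\frac1{k^2\Gamma_0}, \tag{9}$$
*then one can construct in deterministic polynomial time an adapter $\mathcal S\subseteq\mathbb R^{N\times N}$ with $\dim\mathcal S\le qN^2$ and $\Omega_k(\mathcal S)\ge(1-4\varepsilon)q$.*

*Proof.* Take $b$ and $\ell$ as in Appendix A.3, and apply Lemma A.2 with $\eta=\varepsilon/(4(\nu+1)^2)$. Set
$$\lambda=\frac\varepsilon{18\Lambda\sqrt k},\qquad p=\frac q{(1+\varepsilon)D},\qquad c=5\nu,\qquad\tau=\frac{\varepsilon^2}{2cD^2}.$$
For sufficiently large $C_0$, the two inequalities in (9) imply, respectively,
$$c\sqrt{\ell/p}\le\lambda\ell/2,\qquad\sqrt{qN^2/\tau}\le\lambda\ell/2. \tag{10}$$
In particular, $p\ell\ge1$ and $p\le\tau$.

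We choose $E_1,\dots,E_D$ in turn so that (7) holds and the projections $\Pi_y=\Pi_{y,E_y}$ satisfy
$$\|\Pi_y\Pi_{y'}\|_{\rm op}\le\varepsilon/D\qquad(y'<y). \tag{11}$$
Condition (7) gives $|E_y|\le(1+\lambda)p\ell^2$, so each $\Pi_y$ will have rank at most $qN^2/D$.

**Choosing one mask.** Let $P'$ be the projection onto the sum of the ranges already chosen. It has rank at most $qN^2$. For $e\in[\ell]^2$, define the operator $B_e=P'\Pi_{y,\{e\}}P'$ on $\mathbb R^{N\times N}$. These operators are positive semidefinite and sum to $P'$.

Call $e$ *light* if $\operatorname{tr}B_e\le\tau$, and let $\mathcal L$ be the set of light pairs. At most $qN^2/\tau$ pairs are not light. For $e=(a,a')\in\mathcal L$, put
$$C_e=\frac1{\sqrt{p\ell}}\begin{pmatrix}0&e_ae_{a'}^\top\\e_{a'}e_a^\top&0\end{pmatrix}\ \oplus\ \frac{B_e}\tau.$$
Each $C_e$ is a contraction, and
$$p\sum_{e\in\mathcal L}C_e^2\preceq I\oplus\frac p\tau P'\preceq I.$$
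The dimension is $2\ell+N^2\le2N^2$, so the bound in Lemma A.4 is at most $c$. The lemma therefore gives $E_y\subseteq\mathcal L$ with
$$\|M_{E_y}-pM_{\mathcal L}\|_{\rm op}\le c\sqrt{p\ell},\qquad\Big\|\sum_{e\in E_y}B_e\Big\|_{\rm op}\le p+c\tau\le(\varepsilon/D)^2.$$
Since $\|\mathbf 1\mathbf 1^\top-M_{\mathcal L}\|\le\sqrt{qN^2/\tau}$, the first bound and (10) give (7). The second bound says $\|P'\Pi_yP'\|_{\rm op}\le(\varepsilon/D)^2$, which gives (11).

**Adding the shares.** Let $\mathcal S$ be the sum of the ranges of the $\Pi_y$, so $\dim\mathcal S\le qN^2$. The operator $\sum_y\Pi_y$ has the same norm as the block operator $(\Pi_y\Pi_{y'})_{y,y'}$. By (11), this norm is at most $1+\varepsilon$. Hence
$$\sum_y\Pi_y\preceq(1+\varepsilon)P_{\mathcal S}.$$
For $G$ of unit norm and effective rank at most $k$, Lemma A.3 now yields
$$\|P_{\mathcal S}G\|^2\ge\frac{Dp(1-2\varepsilon)}{1+\varepsilon}=\frac{1-2\varepsilon}{(1+\varepsilon)^2}\,q\ge(1-4\varepsilon)q.$$

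**Running time.** By (9), $\Gamma_0\le N$. All lists and searches in Appendix A.2 therefore have polynomial size. Each $O_y$ is an integer matrix divided by a power of $\sqrt2$, so the operators $\Pi_{y,\{e\}}$, $P'$ and $B_e$ are rational and have polynomial bit length. Lemma A.4 is used $D$ times, and Gaussian elimination gives a rational basis of $\mathcal S$. ∎

### A.5. Proof of Theorem 3.4

If $\Omega_k(\mathcal S)\ge\omega\ge0$, then every real matrix $G$ satisfies
$$\|P_{\mathcal S}G\|^2\ge\omega\big(\|G\|^2-\|G\|_*^2/k\big). \tag{12}$$
Indeed, the right side is nonpositive unless $G$ has effective rank at most $k$.

Put
$$\varepsilon'=\varepsilon/10,\qquad k'=k/\varepsilon',\qquad q=\frac r{(1+\varepsilon')^2n}.$$
Let $N=2^\nu$ be the largest power of two not exceeding $\min\{\varepsilon'n,(n/r)^2\}$. Then $\nu\le2\log_2(n/r)$, and the hypotheses give
$$qN\ge\tfrac14\min\{\varepsilon'r,\ n/r\}\ge\tfrac14\varepsilon'k^{3/2}\Gamma,\qquad1/q\ge k^2\Gamma.$$
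For sufficiently large $C$, condition (9) therefore holds with $k'$ and $\varepsilon'$.

Pad the $m\times n$ matrices with zeros so that both sides are multiples of $N$. Each side grows by a factor at most $1+\varepsilon'$. Place the adapter of Proposition A.5 on every $N\times N$ tile. Their direct sum $\mathcal S'$ has dimension at most $q(1+\varepsilon')^2mn=mr$.

Let $G$ have effective rank at most $k$, and let $G_{ij}$ be its tiles. Write $G=FF'^\top$ with $\|F\|^2=\|F'\|^2=\|G\|_*$. Then $\|G_{ij}\|_*\le\|F_i\|\|F'_j\|$ for the corresponding row blocks, so
$$\sum_{i,j}\|G_{ij}\|_*^2\le\|G\|_*^2\le k\|G\|^2.$$
Applying (12) with $k'$ on each tile gives
$$\|P_{\mathcal S'}G\|^2\ge(1-4\varepsilon')(1-\varepsilon')q\|G\|^2\ge(1-\varepsilon)\frac rn\|G\|^2.$$
Let $\mathcal S$ consist of the elements of $\mathcal S'$ with the padded entries deleted. Deletion preserves inner products with $G$ and does not increase norms. Hence $\|P_{\mathcal S}G\|\ge\|P_{\mathcal S'}G\|$, and $\dim\mathcal S\le mr$. ∎

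### A.6. Proof of Theorem 3.6

By (1) and (2),
$$f(W_{t+1})\le f(W_t)-\frac{(1-\varepsilon)r}{2nL}\|\nabla f(W_t)\|^2.$$
Summing over $t<T$ proves the first bound. Under Assumption 3.5, the same inequality multiplies $f(W_t)-f^\star$ by at most $1-(1-\varepsilon)\mu r/(nL)$ in each step. This proves the second. ∎

### A.7. Proof of Theorem 3.7

Apply Theorem 3.4 with $m=n$, $k=\lceil\ln n\rceil$, $\varepsilon=1/k$, and
$$r=\big\lceil k^{3/2}\exp\big(C\ln^3(k\ln3n)\big)\big\rceil=n^{o(1)}.$$
Its hypotheses hold for large $n$. Put $q=r/n$, extend $P=P_{\mathcal S}$ complex-linearly, and let $\mathcal U=\ker P$.

The real and imaginary parts of a complex matrix $X$ each have nuclear norm at most $\|X\|_*$. Applying (12) to both gives
$$\|PX\|^2\ge(1-\varepsilon)q\big(\|X\|^2-2\|X\|_*^2/k\big). \tag{13}$$

**One copy.** Let $X\in\mathcal U$ have unit norm and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $\delta=2q\ln n=n^{-1+o(1)}$. We may assume $H(X)\le\delta$, since otherwise the desired bound holds. Then
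$$\sum_{i\ge2}\sigma_i^2=1-\sigma_1^2\le\ln(1/\sigma_1^2)\le H(X)\le\delta.$$
Write $X=X'+X''$, where $X'$ contains the singular values greater than $\delta$. For large $n$,
$$\|X'\|^2\ge1-\delta,\qquad\|X'\|_*\le1+\delta^{-1}\sum_{i\ge2}\sigma_i^2\le2.$$
Since $PX'=-PX''$, inequality (13) gives
$$\|X''\|^2\ge\|PX'\|^2\ge(1-\varepsilon)(1-\delta-8/k)\,q=(1-o(1))q.$$
Every singular value of $X''$ is at most $\delta$. Therefore
$$H(X)\ge\|X''\|^2\ln(1/\delta^2)\ge(2-o(1))\,q\ln n.$$

**Two copies.** Let $X_1,\dots,X_d$ be a real orthonormal basis of $\mathcal U$, so $d\ge(1-q)n^2$. The matrix
$$Y=d^{-1/2}\sum_iX_i\otimes X_i$$
lies in $\mathcal U\otimes\mathcal U$ and has unit norm. For the unit vector $v=n^{-1/2}\sum_ae_a\otimes e_a$,
$$v^\top Yv=\frac1{n\sqrt d}\sum_i\|X_i\|^2=\frac{\sqrt d}n.$$
Thus the largest squared singular value of $Y$ is at least $1-q$. Fewer than $n^2$ singular values remain, so for large $n$,
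$$H(Y)\le(1-q)\ln\frac1{1-q}+q\ln\frac{n^2}q=(3+o(1))\,q\ln n.\qquad∎$$
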